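# Degenerate metrics in inertial iteratively reweighted ℓ₁ algorithms: polynomial counterexamples and sharp length bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized iteratively reweighted ℓ₁ algorithm with inertial extrapolation (GIRL1E) generates sequences of finite length on definable problems, under conditions that include positive definiteness of its metric. We study what happens as this metric degenerates. For a singular metric, we show that one block of the iterates can follow any prescribed polynomial map of the unit ball into its interior, up to geometrically decaying errors. The data are polynomial on a compact convex set, every subproblem has a unique solution, and the objective values converge linearly to the minimum. For uniformly bounded metrics with smallest eigenvalue at least $\delta$, and objectives with Łojasiewicz exponent $\theta$, we bound the length by $O(\delta^{1/(2\theta)-1})$ if $1/2<\theta<1$ and by $O(\log(1/\delta))$ if $\theta=1/2$. Examples in $\mathbb R^3$ attain these orders for $\theta=1/2,2/3,3/4,\dots$. Finally, without a proximal term, the iterates can converge with infinite length even for a difference of two strictly convex polynomials.

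**Keywords:** iteratively reweighted ℓ₁ algorithm; DC algorithm; singular metric; finite length; Łojasiewicz exponent

**Mathematics Subject Classification:** 90C26, 65K10, 49M37

## 1. Introduction

Many models in sparse recovery and imaging are solved by minimizing a sequence of convex majorants. The convergence theory of these methods usually requires uniformly strongly convex majorants. When they lack this property, a small quadratic term is added.

We consider the problem
$$\min_{x\in\mathbb R^n}F(x):=p(x)+q(x)+h(g(x)).\tag{1.1}$$
Here $p$ is proper, convex and lower semicontinuous, $q$ is convex and $C^1$, and $g$ has finite convex components. The function $h$ is concave and coordinatewise nondecreasing, with a Lipschitz gradient on an open convex set $D\supset g(\mathbb R^n)$. The objective $F$ is coercive. These are our standing assumptions.

Starting from $x^{-1}=x^0\in\operatorname{dom}F$, the algorithm GIRL1E of Kang [1] computes
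$$\begin{aligned}
&\omega^k=\nabla h(g(x^k)),\qquad \bar x^k=x^k+\beta_k(x^k-x^{k-1}),\\
&x^{k+1}\in\arg\min_x\Big\{p(x)+\langle\nabla q(\bar x^k),x\rangle+\langle\omega^k,g(x)\rangle+\tfrac12\|x-\bar x^k\|_{\bar L}^2\Big\}.
\end{aligned}\tag{1.2}$$
Suppose that $F$ is definable, $0\le\beta_k\le\bar\beta<1$, and $\nabla q$ is co-coercive with respect to a matrix $L$ with $\bar L\succ L\succ0$. Then the iterates have finite length and converge to a critical point [1, Theorem 3.1].

The matrices that arise naturally need not be positive definite. In the deblurring application of [1], the Hessian of $q$ is singular, and the natural block-diagonal metric has a one-dimensional kernel. The hypotheses are restored by perturbations of the order of machine precision and $10^{-5}$, respectively. Meanwhile, the length estimate in [1] carries the factor $1/\lambda_{\min}(\bar L)$. We ask whether such a perturbation can be omitted in general, and how the length depends on its size.

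Related convergence results rely on the Kurdyka–Łojasiewicz framework [2] together with strong convexity. This includes results for reweighted algorithms [3,4], majorization–minimization [5], the difference-of-convex algorithm (DCA) [6,7], and its extrapolated proximal version [8]. Niu [7, Example 2] shows that DCA can oscillate without strong convexity. In that example, the subproblem has an interval of solutions, and the oscillation comes from the choice among them.

Counterexamples for other methods have been obtained by interpolating infinitely many convex sets [9,10] or by Whitney extension from a spiral [11]. These techniques do not provide polynomial data. Closer in spirit is Powell's piecewise quadratic example for coordinate descent [12], where the subproblems become flat in the limit. We are not aware of an earlier polynomial counterexample for DCA with uniquely solvable subproblems, or of a sharp length bound in terms of $\lambda_{\min}(\bar L)$.

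Our contributions are the following.

- For a singular metric, GIRL1E can simulate any polynomial map of the unit ball of $\mathbb R^d$ into its interior, in dimension $2d+1$ and with geometrically decaying errors (Theorem 3.1). This includes $\bar L=0$, which gives classical reweighting and DCA.
- Under a Łojasiewicz inequality with exponent $\theta\in[1/2,1)$, and for $\delta I\preceq\bar L\preceq\Lambda I$ and $\bar\beta<1$, the length is $O(\ell_\theta(\delta))$, where
$$\ell_\theta(\delta):=\begin{cases}\log(1/\delta),&\theta=1/2,\\ \delta^{1/(2\theta)-1},&1/2<\theta<1.\end{cases}$$
For each $\theta=m/(m+1)$ with integer $m\ge1$, a fixed problem in $\mathbb R^3$ attains this order for all extrapolation parameters. At $\delta=0$, a one-dimensional kernel already permits nonconvergence (Theorems 4.1 and 4.2).
- Strict convexity cannot replace strong convexity in the finite length theorem. For every $\sigma>0$, DCA on a suitable pair of strictly convex polynomials converges with steps of size at least $c(k+1)^{-\sigma}$ (Theorem 4.3).

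Section 2 collects the preliminaries. Section 3 gives the construction and proves the simulation theorem. Section 4 derives the lower bounds, and Section 5 concludes. The upper bound is proved in the Appendix.

## 2. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_R$ for the closed ball of radius $R$ about the origin, and $\mathbf 1$ for the vector of ones. The indicator function of a set $K$ is $\iota_K$, and $\partial$ is the limiting subdifferential. For $L\succeq0$, let $\|z\|_L^2=\langle Lz,z\rangle$. Thus (1.2) also makes sense for singular $\bar L$.

For $L\succ0$, co-coercivity of $\nabla q$ with respect to $L$ means
$$\langle\nabla q(x)-\nabla q(y),x-y\rangle\ge\|\nabla q(x)-\nabla q(y)\|_{L^{-1}}^2\quad\text{for all }x,y.$$
It persists when $L$ is increased. As recalled in [1, Section 2], it implies
$$\begin{aligned}
&\|\nabla q(x)-\nabla q(y)\|_{L^{-1}}\le\|x-y\|_L,\\
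&q(y)\le q(x)+\langle\nabla q(x),y-x\rangle+\tfrac12\|y-x\|_L^2.
\end{aligned}\tag{2.1}$$

We say that $F$ has *Łojasiewicz exponent* $\theta\in[1/2,1)$ on a compact set $S\subset\operatorname{dom}F$ if there are $c_0>0$ and a nonempty finite set $Z\subset\mathbb R$ such that
$$\operatorname{dist}(0,\partial F(x))\ge c_0\operatorname{dist}(F(x),Z)^\theta\quad\text{for all }x\in S.\tag{2.2}$$
If $F$ is subanalytic and continuous on its closed domain, this holds for some $\theta$ by the local inequality of [13] and a finite covering of $S$. In particular, it holds for the numerical models of [1].

The next lemma puts polynomial DC programs into the form (1.1), with a translated weighted ℓ₁ norm in each subproblem.

**Lemma 2.1.** *Let $P,Q$ be polynomials that are convex on $\mathbb B_4$. Let $K\subset\mathbb B_2$ be nonempty, compact, convex and semialgebraic, and suppose that $\nabla^2P\succeq L_0\succeq0$ on $K$. Then there are semialgebraic data satisfying the standing assumptions, with*
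$$F=P-Q+\iota_K,\qquad q(x)=\tfrac12\|x\|_{L_0}^2,\qquad g(x)=|x+2\mathbf 1|\ \text{(componentwise)},$$
*such that, for $x^0\in K$ and $\delta\ge0$, GIRL1E with $\bar L=L_0+\delta I$ reads*
$$x^{k+1}\in\arg\min_{x\in K}\Big\{P(x)-\langle\nabla Q(x^k),x\rangle+\tfrac\delta2\|x-\bar x^k\|^2\Big\}.\tag{2.3}$$
*If $\delta>0$, the metric conditions of [1] hold with $L=L_0+\frac\delta2I$.*

*Proof.* Let $\chi$ be a semialgebraic $C^2$ function equal to $1$ on $\mathbb B_3$ and to $0$ outside $\mathbb B_4$. Let $\psi$ be the $C^1$ function that vanishes on $[0,2]$, equals $(t-2)^2/2$ on $[2,5]$, and is affine on $[5,\infty)$.

The function $\psi(\|x\|)$ is convex, and its Hessian is at least $I/3$ for $3\le\|x\|\le4$. Hence $\widetilde Q:=\chi Q+M\psi(\|\cdot\|)$ is convex on $\mathbb R^n$ for large $M$. Its gradient is bounded and Lipschitz, and $\widetilde Q=Q$ on $\mathbb B_2$. With $\mu\ge\sup\|\nabla\widetilde Q\|$, set
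$$h(y)=\mu\langle\mathbf 1,y-2\mathbf 1\rangle-\widetilde Q(y-2\mathbf 1),\qquad p=P-q-\mu\langle\mathbf 1,\cdot\rangle+\iota_K.$$
These functions satisfy the standing assumptions. On $K$ we have $g(x)=x+2\mathbf 1$, so $F=P-Q+\iota_K$ and $\omega^k=\mu\mathbf 1-\nabla Q(x^k)$. Since $q$ equals its second-order Taylor expansion, substitution into (1.2) gives (2.3). The last assertion follows by diagonalizing $L_0$. □

For $\delta=0$, the iteration (2.3) is DCA and does not depend on $\beta_k$.

## 3. Proposed construction

Write $x=(r,u,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, and put
$$w:=v-ru,\qquad K:=\{x\in\mathbb B_2:r\ge0\}.$$
Our functions will be nearly flat along the affine spaces $\{r=\text{const},\ w=0\}$. These spaces turn as $r$ decreases. A gradient normal to one of them therefore has a small component tangent to the next, and this component will determine the next value of $u$.

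Fix integers $m\ge1$ and $j\ge0$, and a polynomial map $T:\mathbb R\times\mathbb R^d\to\mathbb R^d$ with
$$\max\{\|T(r,u)\|:0\le r\le\tfrac12,\ \|u\|\le1\}<1.\tag{3.1}$$
For a parameter $\varepsilon\in(0,1/5]$, define the following monomials in $r$:
$$a=\frac1m\Big(\frac r4\Big)^m,\qquad A=\frac{ra}{m+1},\qquad\tau=\varepsilon r^j,\qquad s=\tau^3a,\qquad\gamma=\tau^6a.$$
Thus $A'=a$, $s^2=a\gamma$, and $s$ has degree $\nu:=m+3j$. With $\kappa=10^{-7}$ and $b(u)=300+\|u\|^2$, let
$$E=\frac\kappa2\big(\|w\|^2+s^2\big)b(u),\qquad Y=(1-a/r)^{2\nu}T(r,u),\qquad G=\kappa\gamma Y.$$
Finally, define the polynomials
$$P=\tfrac12r^2+E,\qquad Q=\tfrac12r^2-A+\tau^2E-\langle w,G\rangle.\tag{3.2}$$

In the three lemmas below, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $d,m,j,T$. The parameter $\varepsilon$ is sufficiently small in terms of the same data.

We begin with convexity. Dots denote derivatives along a straight line in the variables $(r,u,v)$, so that
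$$\dot w=\dot v-\dot ru-r\dot u,\qquad\ddot w=-2\dot r\dot u.$$
Put $W=(w,s)$ and $\mathcal N=(\|\dot W\|^2+\|W\|^2\|\dot u\|^2)^{1/2}$.

**Lemma 3.1.** *Both $P$ and $Q$ are convex on $\mathbb B_4$, and on this ball*
$$\ddot P\ge\tfrac34\dot r^2+\tfrac\kappa2\mathcal N^2.\tag{3.3}$$
*In particular, $\nabla^2P\succ0$ at the points of $\mathbb B_4$ where $r\ne0$.*

*Proof.* Let $X=\|W\|\|\dot u\|$. Differentiation gives
$$\ddot E/\kappa=b\big(\|\dot W\|^2+\langle W,\ddot W\rangle\big)+4\langle W,\dot W\rangle\langle u,\dot u\rangle+X^2.$$
Since $s$ is a monomial, $ss''\ge0$, and hence $\langle W,\ddot W\rangle\ge-2|\dot r|X$. We also have $\|u\|\le4$ and $300\le b\le316$. The inequalities
$$16\|\dot W\|X\le\tfrac14X^2+256\|\dot W\|^2,\qquad 2b|\dot r|X\le\tfrac14X^2+4b^2\dot r^2$$
then yield
$$\ddot E\ge\tfrac\kappa2\mathcal N^2-\tfrac14\dot r^2.$$
This proves (3.3). If $r\neq0$, then $W\ne0$, and the right side of (3.3) vanishes only for $\dot x=0$.

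We turn to $Q$. On $\mathbb B_4$ we have $E\le C$, $|\dot E|\le C\mathcal N$, and $|\tau|+|\tau'|+|\tau''|\le C\varepsilon$. The second derivative of $\tau^2E$ therefore satisfies
$$\tau^2\ddot E+4\tau\tau'\dot r\dot E+(\tau^2)''\dot r^2E\ge\tfrac\kappa2\tau^2\mathcal N^2-C\varepsilon(\dot r^2+\tau^2\mathcal N^2).$$

Next, $|\gamma|\le|\tau|^3\|W\|$, $|\gamma|+|\gamma'|\le C\tau^6$, and $|\gamma''|\le C\varepsilon$. The polynomial $Y$ does not depend on $\varepsilon$. Consequently,
$$\begin{aligned}
|\langle\ddot w,G\rangle|&\le C|\tau|^3|\dot r|\mathcal N,\\
|\langle\dot w,\dot G\rangle|&\le C\big(\tau^6|\dot r|\mathcal N+|\tau|^3\mathcal N^2\big),\\
|\langle w,\ddot G\rangle|&\le C\big(\varepsilon\dot r^2+\tau^6|\dot r|\mathcal N+|\tau|^3\mathcal N^2\big).
\end{aligned}$$
Each right side is at most $C\varepsilon(\dot r^2+\tau^2\mathcal N^2)$. Since $|A''|\le1/4$ for $|r|\le4$, we obtain
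$$\ddot Q\ge(\tfrac34-C\varepsilon)\dot r^2+(\tfrac\kappa2-C\varepsilon)\tau^2\mathcal N^2\ge0.\qquad\square$$

By (3.3), Lemma 2.1 applies both with $L_0=0$ and with $L_0=\operatorname{diag}(\frac12,0,\dots,0)$. We next describe the resulting objective.

**Lemma 3.2.** *On $\mathbb B_4$,*
$$A+\tfrac12E\le P-Q\le A+\tfrac32E.\tag{3.4}$$
*The function $F=P-Q+\iota_K$ has minimum $0$, attained exactly on $K\cap\{r=0,\ v=0\}$. It satisfies (2.2) on $K$ with $Z=\{0\}$ and $\theta=m/(m+1)$.*

*Proof.* We have $P-Q=A+(1-\tau^2)E+\langle w,G\rangle$ and
$$|\langle w,G\rangle|\le C|\gamma|\|w\|\le C\varepsilon E.$$
This gives (3.4) and the description of the minimizers.

Consider the operator $\mathcal D=r\partial_r+\langle v,\nabla_v\rangle$. It satisfies $\mathcal Dw=w$ and $\mathcal Du=0$. Hence
$$\mathcal DA=(m+1)A,\qquad\mathcal DE\ge2E,\qquad\mathcal D\tau^2=2j\tau^2,\qquad|\mathcal D\langle w,G\rangle|\le C\varepsilon E.$$
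On $K$, it follows that $\mathcal D(P-Q)\ge(m+1)A+(2-C\varepsilon)E\ge F$.

Let $x\in K$ and $\xi\in\partial F(x)$. The vector $\xi-\nabla(P-Q)(x)$ is normal to $K$ at $x$, and $(0,u,0)\in K$. Thus $\langle\xi,(r,0,v)\rangle\ge F(x)$. By (3.4) and boundedness of $K$,
$$\|(r,0,v)\|\le C(r+\|w\|)\le CF(x)^{1/(m+1)}.$$
Therefore $\|\xi\|\ge cF(x)^{m/(m+1)}$. □

The iterates will remain in the set
$$\mathcal U:=\{x:0<r\le\tfrac12,\ \|u\|\le1,\ \|w\|\le\tau(r)^5a(r)\}.$$
It has nonempty interior and lies in the interior of $K$. The following lemma describes one step, allowing a small perturbation.

**Lemma 3.3.** *Let $x\in\mathcal U$, and evaluate $a,\tau,s,\gamma$ at its first coordinate $r$. Let $e:\mathcal U\to\mathbb R^{2d+1}$ be continuous, with $\sup\|e\|\le\tau s^2$. Then there is $x^+\in\mathcal U$ such that*
$$\nabla P(x^+)=\nabla Q(x)+e(x^+),\tag{3.5}$$
$$|r^+-r+a|\le\tau a,\qquad\|u^+-T(r,u)\|\le C\tau.\tag{3.6}$$
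*Moreover,*
$$\frac r2\le r^+\le r-\frac45a,\qquad\int_{r^+}^r\frac{d\rho}{a(\rho)}\le2^{m+1}.\tag{3.7}$$

*Proof.* We seek $x^+=(r^+,u^+,w^++r^+u^+)$ with $r^+=r-ta$, where $(t,u^+,w^+)$ belongs to the compact convex set
$$\mathcal C=\{|t-1|\le\tau,\ \|u^+\|\le1,\ \|w^+\|\le\gamma\}.$$
Since $a\le r/4$ and $\tau\le1/5$, every such point satisfies (3.7). It also lies in $\mathcal U$, because $\gamma\le\varepsilon2^{5j+m}\tau(r^+)^5a(r^+)$.

For a function $\Phi$ expressed in the variables $(r,u,w)$, the gradient with respect to $(r,u,v)$ is
$$\big(\Phi_r-\langle u,\Phi_w\rangle,\ \Phi_u-r\Phi_w,\ \Phi_w\big).$$
From (3.2),
$$P_r=r+\kappa bss',\qquad P_u=\kappa(\|w\|^2+s^2)u,\qquad P_w=\kappa bw.$$
At the given point $x$, the bound $\|w\|\le\tau^5a$ gives
$$Q_r=r-a+O(\tau^2a),\qquad Q_u=O(\tau s^2),\qquad Q_w=-\kappa\gamma\big(Y+O(\tau)\big).$$

Write $e(x^+)=(e_r,e_u,e_v)$, $s_+=s(r^+)$, and $y=Q_w+e_v$. Since $\|e_v\|\le\tau a\gamma$, we have $y=-\kappa\gamma(Y+O(\tau))$. Equation (3.5) is equivalent to the system
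$$\begin{aligned}
t&=\frac{r-Q_r+\kappa b(u^+)s_+s'(r^+)-\langle u^+,y\rangle+\langle u,Q_w\rangle-e_r}{a},\\
u^+&=\frac{-tay+Q_u+re_v+e_u}{\kappa(\|w^+\|^2+s_+^2)},\\
w^+&=\frac{y}{\kappa b(u^+)}.
\end{aligned}\tag{3.8}$$
We estimate its right sides uniformly on $\mathcal C$.

The first is $1+O(\tau^2)$. In the second, the identity $a\gamma=s^2$ shows that the numerator is $\kappa s^2(Y+O(\tau))$. The denominator is
$$\kappa s^2\big((1-ta/r)^{2\nu}+O(\tau^6)\big)=\kappa s^2(1-a/r)^{2\nu}(1+O(\tau)).$$
The second right side is therefore $T(r,u)+O(\tau)$, which has norm at most $1$ by (3.1). The third has norm at most $\gamma(1+O(\tau))/300\le\gamma$.

Thus the right sides of (3.8) define a continuous map of $\mathcal C$ into itself. Brouwer's theorem gives a fixed point, and this point satisfies (3.5) and (3.6). □

**Theorem 3.1.** *Let $T:\mathbb R^d\to\mathbb R^d$ be a polynomial map that sends the closed unit ball into its interior, and let $\lambda\in(0,1)$. Let $\bar L=0$ or $\bar L=\operatorname{diag}(\frac12,0,\dots,0)$. There is a semialgebraic problem (1.1) in $\mathbb R^{2d+1}$, with $\nabla^2q=\bar L$ and with $p,q,h\circ g$ polynomial on $K=\operatorname{dom}F$, such that the following hold for every $x^0\in\mathcal U$ and all $\beta_k$.*

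*(i) Every subproblem of GIRL1E has a unique solution.*

*(ii) Writing $x^k=(r_k,u^k,v^k)$, the quantities $r_k$, $\|v^k\|$ and $F(x^k)-\min F$ are $O((4/5)^k)$.*

*(iii) For all $k\ge0$, we have $\|u^k\|\le1$ and*
$$\|u^{k+1}-T(u^k)\|\le\lambda^{k+1}.$$

*The initial block $u^0$ can be any point of the closed unit ball.*

*Proof.* Take $m=1$ and choose $j$ with $(4/5)^j\le\lambda$. Then choose $\varepsilon$ so small that the lemmas hold and $C\varepsilon\le\lambda$, where $C$ is the constant in (3.6). Apply Lemma 2.1 with $L_0=\bar L$ and $\delta=0$.

If $x^k\in\mathcal U$, Lemma 3.3 with $e=0$ gives a stationary point $x^+\in\mathcal U$ of the convex subproblem (2.3). Since $\nabla^2P(x^+)\succ0$, it is the only minimizer. Induction proves (i) and shows that all iterates lie in $\mathcal U$.

As $a=r/4$, (3.7) gives $r_{k+1}\le\frac45r_k$. Assertion (ii) follows from the definition of $\mathcal U$ and (3.4). Finally, (3.6) bounds the error in (iii) by $C\varepsilon r_k^j\le\lambda^{k+1}$. □

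We will twice use the cubic $f(t)=\frac32t-2t^3$ and the interval $\mathcal I=[0.4,0.6]$. Direct calculation gives
$$\max_{[-1,1]}|f|=f(\tfrac12)=\tfrac12,\qquad f(\mathcal I)\subset[0.46,0.5],\qquad\max_{\mathcal I}|f'|<1.\tag{3.9}$$

**Corollary 3.1.** *There is a problem as in Theorem 3.1, in $\mathbb R^5$, for which the cluster set of the iterates is a circle for a nonempty open set of initial points.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $T(u)=\exp(i\varphi)(\frac32-2|u|^2)u$ with $\varphi/\pi$ irrational, and $\lambda=1/20$. If $|u^0|\in\mathcal I$, then (3.9) gives $|u^k|\in\mathcal I$ for all $k$ and $|u^k|\to1/2$. The errors in (iii) are summable, so $\arg u^k-k\varphi$ converges modulo $2\pi$. Hence the cluster set is $\{(0,u,0):|u|=1/2\}$. □

## 4. Lower bounds

### 4.1. Nearly singular metrics

We first state the upper bound that the examples will match. Its proof is given in the Appendix.

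**Theorem 4.1.** *Fix a problem (1.1) under the standing assumptions, a point $x^0\in\operatorname{dom}F$, and numbers $\bar\beta\in[0,1)$ and $\Lambda>0$. Suppose that (2.2) holds on $S=\{F\le F(x^0)\}$. Then there is a constant $C$ such that*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\,\ell_\theta(\delta)$$
*whenever $0<\delta\le1/2$, $\delta I\preceq\bar L\preceq\Lambda I$, $\nabla q$ is co-coercive with respect to $\bar L$, and $0\le\beta_k\le\bar\beta$.*

**Theorem 4.2.** *Let $m\ge1$ be an integer and $\theta=m/(m+1)$. There are a semialgebraic problem (1.1) in $\mathbb R^3$, a point $x^0$, and constants $c,\delta_0>0$ with the following properties. The objective is polynomial on its compact domain and has Łojasiewicz exponent $\theta$ there. The matrix $L_0=\nabla^2q$ is constant, nonzero and singular. For $\bar L=L_0+\delta I$ and any $\beta_k\in[0,1]$:*

*(i) If $0<\delta\le\delta_0$, then $\|x^{k+1}-x^k\|\ge4/5$ for all $k<c\,\ell_\theta(\delta)$. In particular,*
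$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\ge\tfrac45c\,\ell_\theta(\delta).$$

*(ii) If $\delta=0$, every subproblem has a unique solution and $\|x^{k+1}-x^k\|\ge4/5$ for all $k$.*

*For $m=1$, the kernel of $L_0$ can be taken to be one-dimensional.*

*Proof.* Use (3.2) with $d=1$, $j=0$ and $T=-f$. Fix $\varepsilon$ so small that the error $C\tau$ in (3.6) is at most $1/20$. Constants may now depend on $\varepsilon$. Apply Lemma 2.1 with $L_0=\operatorname{diag}(\frac12,0,0)$, and take $x^0=(\frac12,\frac12,\frac14)\in\mathcal U$. Lemma 3.2 gives the exponent.

Define $\rho_\delta\ge0$ by $\varepsilon^7a(\rho_\delta)^2=8\delta$. It is a constant multiple of $\delta^{1/(2m)}$. Suppose that
$$x^k\in\mathcal U,\qquad(-1)^ku^k\in\mathcal I,\qquad r_k\ge\rho_\delta.$$
Since $K\subset\mathbb B_2$, the map $e(x)=-\delta(x-\bar x^k)$ satisfies
$$\sup_{\mathcal U}\|e\|\le8\delta\le\tau(r_k)s(r_k)^2.$$
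Lemma 3.3 therefore gives a stationary point of (2.3) in $\mathcal U$. By Lemma 3.1, it is the unique minimizer $x^{k+1}$. Since $f$ is odd, (3.6) and (3.9) give $(-1)^{k+1}u^{k+1}\in\mathcal I$. Hence $|u^{k+1}-u^k|\ge4/5$.

For $\delta=0$, the induction continues forever, which proves (ii). For small $\delta>0$, it continues up to the first index $k_\delta$ with $r_{k_\delta}<\rho_\delta$. By (3.7), this index is finite and
$$2^{m+1}k_\delta\ge\int_{\rho_\delta}^{1/2}\frac{d\rho}{a(\rho)}.$$
The integral is of order $\log(1/\delta)$ for $m=1$, and of order $\delta^{-(m-1)/(2m)}$ for $m\ge2$. In both cases this is $\ell_\theta(\delta)$, which proves (i).

Finally, let $m=1$. Then $s=\varepsilon^3r/4$, so on $K$
$$|\dot v|=|\dot w+\dot ru+r\dot u|\le2|\dot r|+(1+4\varepsilon^{-3})\mathcal N.$$
By (3.3), $\nabla^2P\succeq c_1\operatorname{diag}(1,0,1)$ on $K$ for some $c_1>0$. Choosing this matrix as $L_0$ leaves (2.3), and hence the argument above, unchanged. □

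For $\delta>0$ and $\sup_k\beta_k<1$, these problems satisfy all the hypotheses of [1, Theorem 3.1]. For fixed $\bar\beta<1$, Theorems 4.1 and 4.2 show that their length is $\Theta(\ell_\theta(\delta))$ as $\delta\to0$. Letting $m$ grow, we see that $1/2$ is the smallest exponent $\alpha$ for which a bound $O(\delta^{-\alpha})$ holds on every problem covered by Theorem 4.1.

### 4.2. Strictly convex subproblems

In the preceding examples, $P$ is constant on the set of minimizers. We now remove all flat segments. The iterates in the resulting example converge, but their length is still infinite.

**Theorem 4.3.** *For every $\sigma>0$, there are strictly convex polynomials $P^\sharp,Q^\sharp$ on $\mathbb R^3$ such that $P^\sharp-Q^\sharp$ is coercive, has the origin as its only minimizer, and has the following property. For each $x^0$ in a nonempty open set, the iteration*
$$x^{k+1}=\arg\min_{x\in\mathbb R^3}\{P^\sharp(x)-\langle\nabla Q^\sharp(x^k),x\rangle\}\tag{4.1}$$
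*converges to the origin, and $\|x^{k+1}-x^k\|\ge c(k+1)^{-\sigma}$ for some $c>0$ and all $k$.*

*Proof.* Use (3.2) with $d=1$, $j=4$, an odd $m\ge5$ satisfying $1/(m-1)\le\sigma$, and
$$T(r,u)=u^3-(1+r^2)u.$$
Condition (3.1) holds, since $|u^3-u|\le1/2$ on $[-1,1]$. Fix $\varepsilon$ as in Section 3. Let $H(x)=\|x\|^{2N}$, where $N$ is an integer with $2N>\max\{\deg P,\deg Q,2m+29\}$. Put
$$P^\sharp=P+2MH,\qquad Q^\sharp=Q+MH.$$

We have $\nabla^2H\succeq2N\|x\|^{2N-2}I$. By Lemma 3.1 and the degree bound, for large $M$ both $P^\sharp$ and $Q^\sharp$ have positive definite Hessians away from the origin. They are therefore strictly convex. Since $m$ is odd, (3.4) gives $P-Q\ge0$ on $\mathbb B_4$. After increasing $M$, the function $P^\sharp-Q^\sharp$ is coercive and positive except at the origin, where it vanishes.

Put $z_k=(-1)^ku^k$. We claim that, if $r_*>0$ is small enough, the conditions
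$$x^k\in\mathcal U,\qquad r_k\le r_*,\qquad r_k/2\le z_k\le2r_k\tag{4.2}$$
are preserved by (4.1). Assume (4.2), and let $e(x)$ be the projection of $M\nabla H(x^k)-2M\nabla H(x)$ onto the ball of radius $\tau(r_k)s(r_k)^2$. Lemma 3.3 gives $x^+\in\mathcal U$. Writing $z^+=(-1)^{k+1}u^+$, we have
$$0<r_k-r^+=O(r_k^4),\qquad z^+=z_k(1+r_k^2-z_k^2)+O(r_k^4).$$
For small $r$, the function $z\mapsto z(1+r^2-z^2)$ is increasing on $[r/2,2r]$. Its values at the endpoints are $r/2+3r^3/8$ and $2r-6r^3$. Hence $r^+/2\le z^+\le2r^+$ when $r_*$ is small.

It follows that $\|x^k\|$ and $\|x^+\|$ are $O(r_k)$, so
$$\|M\nabla H(x^k)-2M\nabla H(x^+)\|=O(r_k^{2N-1}).$$
The radius of the projection is a constant multiple of $r_k^{2m+28}$. For small $r_*$, the projection therefore leaves this vector unchanged. Equation (3.5) becomes $\nabla P^\sharp(x^+)=\nabla Q^\sharp(x^k)$. Thus $x^{k+1}=x^+$, which proves the claim.

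The initial points satisfying (4.2) contain a nonempty open set. For each of them, (3.7) gives $r_k\to0$, and hence $x^k\to0$. It also gives
$$\int_{r_k}^{r_0}\frac{d\rho}{a(\rho)}\le2^{m+1}k,$$
so $r_k\ge c(k+1)^{-1/(m-1)}$. Finally, $\|x^{k+1}-x^k\|\ge z_k+z_{k+1}\ge r_k/2$. □

These sequences stay in $K$. By Lemma 2.1, they are also runs of GIRL1E with $\bar L=0$. For $\sigma\le1/2$, even the squares of the step lengths are not summable.

## 5. Conclusions

Positive definiteness of the metric cannot be removed from the convergence theorem for GIRL1E. With a singular metric, polynomial data on a compact convex set and uniquely solvable subproblems allow nonconvergent iterates, and a one-dimensional kernel suffices. Strict convexity does not restore finite length. Adding $\delta I$ does, with worst-case length of order $\ell_\theta(\delta)$ for each $\theta=m/(m+1)$.

The functions $h$ in our examples are not separable, and we do not claim that the same behavior occurs in the sensing or deblurring models of [1]. We also leave open the sharp length bound for separable $h$, and for metrics with only one small eigenvalue when $\theta>1/2$.

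## Appendix: Proof of Theorem 4.1

We use the Lyapunov function of [1], but retain the majorization gap and measure the steps in the $\bar L$-norm. All constants below are independent of $\delta$, $\bar L$ and the sequence $\{\beta_k\}$. Put
$$\Delta^k=x^k-x^{k-1},\qquad V_k=F(x^k)+\tfrac12\|\Delta^k\|_{\bar L}^2,$$
and define the nonnegative function
$$\phi_k(y)=h(g(x^k))+\langle\omega^k,y-g(x^k)\rangle-h(y),\qquad y\in D.$$

*Descent.* By strong convexity, the objective in (1.2) is smaller at $x^{k+1}$ than at $x^k$ by at least $\frac12\|\Delta^{k+1}\|_{\bar L}^2$. Combining this with (2.1) and the convexity of $q$, as in [1, Lemma 3.1], gives
$$V_k-V_{k+1}\ge\frac{1-\bar\beta^2}2\|\Delta^k\|_{\bar L}^2+\phi_k(g(x^{k+1})).$$
In particular, all iterates lie in the compact set $S$.

We bound the last term by the usual gradient-step argument [14, Theorem 2.1.5]. Let $\eta=\omega^{k+1}-\omega^k=-\nabla\phi_k(g(x^{k+1}))$. The set $g(S)$ is compact in the open set $D$, and $\nabla h$ is Lipschitz. Hence there is a fixed small $t>0$ such that $g(x^{k+1})+t\eta\in D$ and
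$$0\le\phi_k(g(x^{k+1})+t\eta)\le\phi_k(g(x^{k+1}))-\tfrac t2\|\eta\|^2.$$
Therefore
$$V_k-V_{k+1}\ge c\big(\|\Delta^k\|_{\bar L}^2+\|\omega^{k+1}-\omega^k\|^2\big).\tag{A.1}$$

*Relative error.* For $k\ge1$, optimality gives $\xi\in\partial p(x^k)$ and $\zeta_i\in\partial g_i(x^k)$ with
$$0=\xi+\nabla q(\bar x^{k-1})+\sum_i\omega_i^{k-1}\zeta_i+\bar L(x^k-\bar x^{k-1}).$$
Since $\omega^k\ge0$ and $g$ is locally Lipschitz, the vector $\xi+\nabla q(x^k)+\sum_i\omega_i^k\zeta_i$ belongs to $\partial F(x^k)$. The subgradients $\zeta_i$ are uniformly bounded on $S$. By (2.1) and $\bar L\preceq\Lambda I$, both $\|\nabla q(x)-\nabla q(y)\|$ and $\|\bar L(x-y)\|$ are at most $\sqrt\Lambda\|x-y\|_{\bar L}$. Thus (A.1) gives
$$\begin{aligned}
\operatorname{dist}(0,\partial F(x^k))^2&\le C\big(\|\Delta^k\|_{\bar L}^2+\|\Delta^{k-1}\|_{\bar L}^2+\|\omega^k-\omega^{k-1}\|^2\big)\\
&\le C(V_{k-1}-V_{k+1}).
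\end{aligned}$$
Let $\rho_k=\operatorname{dist}(V_k,Z)$, so that $\rho_k\le\operatorname{dist}(F(x^k),Z)+\frac12\|\Delta^k\|_{\bar L}^2$. We have $2\theta\ge1$ and $\|\Delta^k\|_{\bar L}^2\le2(F(x^0)-\min F)$. Hence (2.2) and (A.1) imply
$$\rho_k^{2\theta}\le C(V_{k-1}-V_{k+1}),\qquad k\ge1.\tag{A.2}$$

*Counting.* Choose $t_0\ge1$ that bounds $\operatorname{dist}(\cdot,Z)$ on $[\min F,F(x^0)]$. For $t\in\{2^{-i}t_0:i\ge0\}$, let
$$I_t=\{k\ge0:t/2<\rho_k\le t\}.$$
For each $z\in Z$, the indices with $|V_k-z|\le t$ are consecutive, because $V_k$ is nonincreasing. After discarding the first of them and the last, if there is one, the sum of $V_{k-1}-V_{k+1}$ over the rest is at most $4t$. By (A.2),
$$|I_t|\le|Z|(2+Ct^{1-2\theta})\le Ct^{1-2\theta}.$$

Let $\pi_k$ be the largest point of $Z$ nearest to $V_k$. This sequence is nonincreasing, so $\pi_k\ne\pi_{k+1}$ for fewer than $|Z|$ indices. Each such index contributes at most $\operatorname{diam}S$ to $\sum_k\|\Delta^k\|$. If $\pi_k=\pi_{k+1}$ and $\rho_k=\rho_{k+1}=0$, then $\Delta^k=0$ by (A.1). Every other index belongs to one of the sets
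$$J_t=\{k:\pi_k=\pi_{k+1},\ t/2<\max(\rho_k,\rho_{k+1})\le t\}.$$
These satisfy
$$|J_t|\le2|I_t|,\qquad\sum_{k\in J_t}(V_k-V_{k+1})\le2|Z|t.$$

Each step has length at most $\operatorname{diam}S$, and (A.1) gives $\delta\|\Delta^k\|^2\le C(V_k-V_{k+1})$. By the Cauchy–Schwarz inequality,
$$\sum_{k\in J_t}\|\Delta^k\|\le C\min\{t^{1-2\theta},\ \delta^{-1/2}t^{1-\theta}\}.$$
We sum the first bound over the dyadic values $t>\delta^{1/(2\theta)}$ and the second over the remaining values. For $\theta>1/2$, both sums are $O(\delta^{1/(2\theta)-1})$. For $\theta=1/2$, they are $O(\log(1/\delta))$ and $O(1)$, respectively. This proves the theorem. □
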